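# Joint Estimation and Localization in Sensor Networks: Consistency, Efficiency, and the Cost of Target Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a sensor network that estimates a target from linear Gaussian measurements while learning the sensor locations from noisy relative measurements. For a static target, Atanasov, Tron, Preciado, and Pappas obtained a residual mean-square error of order $\delta^2$, where $\delta$ is a regularization parameter, and left its removal open. We show that, under their hypotheses alone, no estimator that sees only the target measurements and the location estimates can always remove it. It can be removed once any rate of convergence in probability is known for the localizer, even for discontinuous observation matrices of Baire class one. For piecewise Lipschitz models, a distributed estimator has mean-square error $O(1/t)$ at every observable configuration and attains the centralized Cramér–Rao bound at almost every one. For the same models and a moving target $y(t)$ with nonsingular process noise, unknown locations perturb a distributed Kalman filter by $O(\mathbb E|y(t)|^2/t)$ in mean square. In the worst case, every estimator incurs an excess error of this order. The upper bounds assume a connected graph and a fixed observable configuration.

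## I. Introduction

What a sensor measures depends on where it stands. A network deployed without accurate positions must therefore interpret its data through models evaluated at estimated locations. The resulting model error is correlated over time and multiplies the target state. If the model has jumps, it need not even vanish.

Atanasov, Tron, Preciado, and Pappas [1, Thm. 3] analyzed this coupling for a static target, continuous models, and an almost surely convergent localizer. Their estimator has limiting mean-square error $O(\delta^2)$ for a fixed $\delta>0$. They named two open problems: obtaining mean-square consistency, and weakening the requirement on the localizer. Their simulations also show a persistent error when sensors lie on discontinuities, and their theorem does not cover moving targets. We address all four points.

***Assumptions and contributions.*** We use the measurement models of [1], a connected graph, and a collectively observable target. Each sensor knows only its own models.

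- We show that the hypotheses of [1] do not suffice for mean-square consistency when the localizer is available only through its output (Theorem 1).
- We obtain consistency in every $L^p$ for a static target, any weakly consistent localizer with a known rate, and observation matrices of Baire class one. This class cannot be enlarged in general (Theorem 2).
- For a static target and piecewise Lipschitz models, we attain the joint Cramér–Rao bound almost everywhere, with $2(d+d_y)$ numbers broadcast per sensor and step (Theorem 3). Here $d$ and $d_y$ are the dimensions of a location and of the target.
- For piecewise Lipschitz models and arbitrary linear dynamics with nonsingular process noise, we find the worst-case order of the cost of localization. Bounded error is achievable in all such networks exactly when the dynamics matrix has bounded powers (Theorem 4).

***Related work.*** Efficient distributed estimators are known when the sensors need not be localized [3]–[6]. Kar, Moura, and Poor [4] allow unknown noise covariances but require known observation matrices, as do Simões and Xavier [6], who prove efficiency in mean square. Kar and Moura [5] treat smooth exponential families, with every node estimating the whole parameter, which here would include all locations. We borrow the consensus-plus-innovations form from [4], the use of a preliminary estimator from [5], running averages from [6], and expanding truncations from stochastic approximation [15].

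Joint tracking and self-localization algorithms appear in [7], [8], for sensors that observe the target in local coordinates. Convergence analysis is left open in [8]. For known models, Battistelli and Chisci [9] proved stability of filters that average information matrices. Our tracking proof builds on their Lyapunov argument and on the contraction of Riccati maps [10].

The link between consistency and Baire class one goes back to Le Cam and Schwartz [11]. Our treatment of jumps follows the idea of Hodges' estimator [12] and the tests of Dembo and Peres [13]. The lower bound in Theorem 3 is a version of Le Cam's theorem on superefficiency [12].

***Paper organization.*** Sec. II states the problem. Sec. III turns location estimates into model estimates. Secs. IV and V treat static and moving targets. The proofs are in the appendices.

## II. Problem Formulation

The sensors are the vertices $1,\dots,n$ of a connected undirected graph with neighbor sets $\mathcal N_i$. Sensor $i$ is at $x_i\in\mathbb R^d$. The anchor has $x_1=0$, and the configuration $x=(x_2,\dots,x_n)$ is unknown. For $t\ge1$,
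$$
\begin{aligned}
y(t)&=Fy(t-1)+\eta(t),\\
z_i(t)&=H_i(x_i)y(t)+v_i(t),\\
s_{ij}(t)&=x_j-x_i+\epsilon_{ij}(t).
\end{aligned}\tag{1}
$$
The noises are independent centered Gaussian vectors with covariances $W$, $V_i(x_i)\succ0$, and $\mathcal E_{ij}\succ0$. Each edge carries one relative measurement, known at both ends, so $s_{ji}=-s_{ij}$.

The target is *static* if $F=I$, $W=0$, and $y(t)=y$ is an unknown vector in $\mathbb R^{d_y}$. Let $\mathbf H(x)$ stack the matrices $H_i(x_i)$. We call $x$ *observable* if the pair $(F,\mathbf H(x))$ is. For a static target this means $\operatorname{rank}\mathbf H(x)=d_y$.

**Problem.** *Using its own measurements and one exchange with its neighbors per step, each sensor is to estimate its location and the target with the smallest possible asymptotic mean-square error.*

Fix symmetric edge weights $\kappa_{ij}>0$ with $\sum_{j\in\mathcal N_i}\kappa_{ij}\le\frac12$. Set $\kappa_{ii}=1-\sum_{j\in\mathcal N_i}\kappa_{ij}$, and let all other weights be zero.

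We write $|\cdot|$ for the Euclidean or Frobenius norm, $|u|_A^2=u^TAu$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for $1\le p<\infty$. Projection onto the centered ball of radius $R$ is $[\cdot]_R$. A bar denotes the average over times $1,\dots,t$. Without arguments, $H_i$ and $V_i$ denote the true values when they appear in error formulas. Constants may depend on $p$, the network, and the true parameters, but not on $t$.

## III. Localization and Model Estimation

A *localizer* is any sequence of random location estimates $\tilde x_i(t)$. A *tolerance* for it is a deterministic nonincreasing sequence $r_t\to0$, with $t^{-1/4}\le r_t\le1$, such that
$$
\mathcal G_t:=\{\max_i|\tilde x_i(t)-x_i|\le r_t\}
\quad\text{satisfies}\quad \mathbb P(\mathcal G_t^c)=O(r_t).
$$
A tolerance exists exactly when $\tilde x(t)\to x$ in probability. What will matter is whether the sensors know one. Given a tolerance, put $R_t=1+\log(1/r_t)$.

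The main example is the Jacobi localizer of [1], [2]. It starts at zero, keeps $\tilde x_1=0$, and for $i\ge2$ sets
$$
\tilde x_i(t)=\Big(\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\Big)^{-1}\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\big(\tilde x_j(t-1)-\bar s_{ij}(t)\big).\tag{2}
$$

**Lemma 1.** *The localizer (2) satisfies $\|\tilde x(t)-x\|_p=O(t^{-1/2})$ for all $p$. With $r_t=t^{-1/4}$, we have $\mathbb P(\mathcal G_t^c)=O(t^{-q})$ for all $q$.*

With (2) we always use $r_t=t^{-1/4}$ and the larger radius $R_t=t$.

Let $f$ be a model function of sensor $i$, such as $H_i$ or $(H_i,V_i)$. At a jump, $f(\tilde x_i(t))$ need not approach $f(x_i)$. We define a replacement $\hat f_t$ for two classes of functions. The anchor always uses its true model.

*Baire class one.* Suppose $f$ is a pointwise limit of continuous functions. Approximate the $k$th of these within $1/k$, on the ball of radius $k$, by a globally Lipschitz function $f_k$, and put $f_0=0$. Then $f_k\to f$ pointwise. Define
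$$
\hat f_t=f_{k_t}(\tilde x_i(t)),\qquad k_t=\max\{k\le t:\operatorname{Lip}(f_k)\le r_t^{-1/2}\}.\tag{3}
$$

*Piecewise Lipschitz.* Suppose there are closed sets $Z_1,\dots,Z_K$, with $Z_K=\mathbb R^d$, and Borel functions $f^1,\dots,f^K$ on $\mathbb R^d$ with the following property. If $k=k(u)$ is the first index with $u\in Z_k$, then $f(u)=f^k(u)$ and $f^k$ is Lipschitz near $u$. We call $f^{k(u)}$ the *active branch* at $u$, and we take the branches of $V_i$ to be symmetric. Define
$$
\hat f_t=f^{\hat k}(\tilde x_i(t)),\qquad \hat k=\min\{k:\operatorname{dist}(\tilde x_i(t),Z_k)\le r_t\}.\tag{4}
$$

Locally Lipschitz models have $K=1$. A model that is constant on each open cell and open edge of a planar grid has $K=3$. Here $Z_1$ is the vertex set, $Z_2$ is the union of the edges, and $f^k(u)$ is the value of $f$ at a nearest point of $Z_k$. Jumps at cell boundaries are the source of the failure observed in [1].

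**Lemma 2.** *Under (3), $|\hat f_t-f(x_i)|$ is bounded on $\mathcal G_t$ by a deterministic sequence tending to zero. Under (4), for large $t$ and on $\mathcal G_t$, we have $\hat k=k(x_i)$ and $|\hat f_t-f(x_i)|\le C|\tilde x_i(t)-x_i|$.*

## IV. Joint Localization and Estimation

In this section the target is static. Theorem 3 of [1] assumes that $M_i=H_i^TV_i^{-1}H_i$ is a bounded continuous function of the location and that $\tilde x(t)\to x$ almost surely. It gives the limiting mean-square error
$$
\delta^2y^T\Big(\sum_j\pi_jM_j(x_j)+\delta I\Big)^{-2}y,
$$
where $\pi$ is the stationary distribution of the weights.

That statement needs a condition on $H_i$ itself, since its proof replaces $\hat H_i^T\hat V_i^{-1}H_i$ by $\hat H_i^T\hat V_i^{-1}\hat H_i$. For example, take $n=2$, $H_1=0$, $V_i=1$, and $H_2(u)=1$ for $u\ge0$ and $-1$ otherwise. If $x_2=0$ and $\tilde x_2(t)=-1/t$, the estimate tends to $-\pi_2y/(\pi_2+\delta)$. Our first result shows that even smoothness does not allow the residual error to be removed.

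**Theorem 1.** *Let $n=2$, $d=d_y=1$, $H_1=0$, $H_2(u)=\exp(-u^2)$, and $V_1=V_2=\mathcal E_{12}=1$. Let $T_t$ be any Borel functions of the target measurements and location estimates up to time $t$. There is a localizer, independent of the target measurements and consistent at every $x$ both almost surely and in every $L^p$, such that $\mathbb E|T_t-y|^2\not\to0$ for some $(x,y)$.*

The obstruction is a rare but long localization failure, and a known tolerance overcomes it. Let $\hat H_{i,t}$ be the estimate (3) or (4) of $H_i$, projected onto the ball of radius $R_t$. Starting from zero, sensor $i$ runs
$$
\tilde y_i(t+1)=\Big[\sum_j\kappa_{ij}\tilde y_j(t)+\alpha_t\hat H_{i,t}^T\big(\bar z_i(t)-\hat H_{i,t}\tilde y_i(t)\big)\Big]_{R_t},\qquad \alpha_t=t^{-1/4}.\tag{5}
$$
The average $\bar z_i$ contains no model estimate, so all past data are interpreted through the current model.

**Theorem 2.** *Let the target be static and $x$ observable. In (a)–(c), $i$, $p$, and the functions $V_i$ are arbitrary. In (a) and (b), the localizer may depend on all the measurements.*

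*(a) If the $H_i$ are of Baire class one and a tolerance is known, then (3) and (5) give $\|\tilde y_i(t)-y\|_p\to0$.*

*(b) If the $H_i$ are continuous and a bound $R\ge\max\{|y|,\max_j|H_j(x_j)|\}$ is known, the same holds for every weakly consistent localizer, with $R_t=R$ and $\hat H_{i,t}=[H_i(\tilde x_i(t))]_R$.*

*(c) If the $H_i$ are piecewise Lipschitz, then (2), (4), and (5) give $\|\tilde y_i(t)-y\|_p=O(t^{-1/2})$.*

*(d) Conversely, suppose the $V_i$ are continuous and $\mathbf H(x)$ has rank $d_y$ and the same column space for all $x$. If some centralized estimator of $y$ is weakly consistent at every $(x,y)$, then $H_2,\dots,H_n$ are of Baire class one.*

Parts (a) and (c) include sensors lying exactly on a discontinuity.

To reach the best constant, the network must also use what the target measurements say about the locations. Let $(H_i,V_i)$ be piecewise Lipschitz. Write $\theta=(x,y)$ and $\theta_i=U_i\theta=(x_i,y)$. For the anchor the location coordinates are omitted throughout, and $\hat x_1=0$. Let $S_i=\overline{z_iz_i^T}-\bar z_i\bar z_i^T$, and define
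$$
m_i=\begin{bmatrix}\bar z_i\\ \operatorname{vec}S_i\end{bmatrix},\qquad
g_i^k(u,w)=\begin{bmatrix}H_i^k(u)w\\ \operatorname{vec}V_i^k(u)\end{bmatrix},\qquad
Q(V)=\operatorname{diag}\big(V^{-1},\tfrac12V^{-1}\otimes V^{-1}\big).
$$

Sensor $i$ obtains $\tilde\theta_i=(\tilde x_i,\tilde y_i)$ and $\hat k$ from (2), (4), and (5). It computes $\hat g_i=g_i^{\hat k}(\tilde\theta_i)$, the weight $\hat Q_i=Q(V_i^{\hat k}(\tilde x_i))$, and the forward-difference Jacobian $\hat D_i$ of $g_i^{\hat k}$ at $\tilde\theta_i$ with step $r_t$. All three are set to zero if $V_i^{\hat k}(\tilde x_i)\not\succ0$ or if one of them has norm above $t$. Starting from zero, the sensor updates $\hat\theta_i=(\hat x_i,\hat y_i)$ by
$$
\hat\theta_i(t+1)=\left[
\begin{pmatrix}\hat x_i-\alpha_t\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}(\hat x_i-\hat x_j+\bar s_{ij})\\ \sum_j\kappa_{ij}\hat y_j\end{pmatrix}
+\alpha_t\hat D_i^T\hat Q_i\big(m_i-\hat g_i-\hat D_i(\hat\theta_i-\tilde\theta_i)\big)\right]_{R_t},\tag{6}
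$$
with the right side evaluated at time $t$. Only $\tilde\theta_i$ and $\hat\theta_i$ are broadcast.

Call $x$ *regular* if the active branch of each sensor $i\ge2$ is differentiable at $x_i$. By Rademacher's theorem, almost every $x$ is regular. At such a point, let $D_i$ be the Jacobian of $g_i:=g_i^{k(x_i)}$ at $\theta_i$, and let $Q_i=Q(V_i(x_i))$. In the model given by the active branches, one round of measurements has Fisher information
$$
J=\operatorname{diag}(L,0)+\sum_iU_i^TD_i^TQ_iD_iU_i.
$$
Here $L\succ0$ is defined by $u^TLu=\sum_{\text{edges }\{i,j\}}|u_i-u_j|^2_{\mathcal E_{ij}^{-1}}$, with $u_1=0$.

**Theorem 3.** *Let the target be static and the models $(H_i,V_i)$ piecewise Lipschitz.*

*(a) For every observable $x$ and all $y$, $i$, $p$, we have $\|\hat\theta_i(t)-\theta_i\|_p=O(t^{-1/2})$. If $x$ is also regular, then $J\succ0$ and*
$$
\lim_{t\to\infty}t\,\mathbb E\big[(\hat\theta_i(t)-\theta_i)(\hat\theta_i(t)-\theta_i)^T\big]=U_iJ^{-1}U_i^T.
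$$
*In particular, $t\,\mathbb E|\hat y_i(t)-y|^2\to\operatorname{tr}[J^{-1}]_{yy}$.*

*(b) Every centralized estimator $T_t$ satisfies $\limsup_t t\,\mathbb E|T_t-y|^2\ge\operatorname{tr}[J^{-1}]_{yy}$ for almost every $(x,y)$ with $x$ observable.*

## V. Joint Localization and Tracking

Now let $F$ be arbitrary and $W\succ0$. Let $y(0)\sim\mathcal N(0,\Sigma_0)$, with $\Sigma_0\succ0$, be independent of the noises. The size of the target is described by
$$
\sigma_t^2:=\sum_{k=0}^t|F^k|^2\asymp\mathbb E|y(t)|^2.
$$
Let $(\hat H_{i,t},\hat V_{i,t})$ come from (2) and (4). Replace this pair by $(0,I)$ unless $\hat V_{i,t}\succ0$ and $|\hat H_{i,t}|,|\hat V_{i,t}^{-1}|\le t$.

We insert these estimates in the filter of [1, Alg. 1] and regularize only its output. With $\psi(\Omega)=(F\Omega^{-1}F^T+W)^{-1}$, $\Omega_{i,0}=\Sigma_0^{-1}$, and $\omega_{i,0}=0$,
$$
\begin{aligned}
\Omega_{i,t}&=\sum_j\kappa_{ij}\psi(\Omega_{j,t-1})+\hat H_{i,t}^T\hat V_{i,t}^{-1}\hat H_{i,t},\\
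\omega_{i,t}&=\sum_j\kappa_{ij}\psi(\Omega_{j,t-1})F\Omega_{j,t-1}^{-1}\omega_{j,t-1}+\hat H_{i,t}^T\hat V_{i,t}^{-1}z_i(t),\\
\hat y_i(t)&=(\Omega_{i,t}+t^{-1}I)^{-1}\omega_{i,t}.
\end{aligned}\tag{7}
$$
We use two benchmarks that know the locations. The first, $y_i^o(t)$, is (7) with the true models and no regularization. The second, $y^*(t)$, is the centralized Kalman filter.

**Theorem 4.** *Let $F$ be arbitrary and $W\succ0$.*

*(a) If the $(H_i,V_i)$ are piecewise Lipschitz and $x$ is observable, then for all $i$ and $p$,*
$$
\|y_i^o(t)-y(t)\|_p=O(1),\qquad \|\hat y_i(t)-y_i^o(t)\|_p=O(\sigma_t/\sqrt t).
$$

*(b) Let $d=1$, $H_i(u)=\exp(u)B_i$, and $V_i(u)=\exp(2u)I$, where $B_1=0$ and $F$ forms an observable pair with the stacked $B_i$. There is $c_0>0$ such that every centralized estimator $T_t$ satisfies, for almost every $x$,*
$$
\limsup_{t\to\infty}\frac{t}{\sigma_t^2}\Big(\mathbb E|T_t-y(t)|^2-\mathbb E|y^*(t)-y(t)|^2\Big)\ge c_0.
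$$

The proof of (a) also applies to one node holding all measurements and model estimates. There $y^o=y^*$, so the order in (b) is attained. The Jordan form of $F$ gives three regimes.

| Dynamics | $\sigma_t^2/t$ | Consequence |
|---|---|---|
| Spectral radius below one | $\asymp1/t$ | Filter (7) asymptotically matches its known-location version. |
| Spectral radius one, bounded powers | $\asymp1$ | The error of (7) is bounded, but a nonvanishing excess can be unavoidable. |
| Unbounded powers | $\ge ct^2$ | In the networks of (b), every estimator has unbounded error for almost every $x$. |

The double integrator dynamics used in [1] fall in the last regime, with worst-case order $t^2$. In (b), the matrices $M_i$ are even constant.

## VI. Conclusion

For a static observable target, the residual error in [1] can be removed given a localization rate or, for continuous models, a priori bounds. Without additional information this is impossible in general. Piecewise Lipschitz models allow the centralized optimum almost everywhere, and for moving targets with $W\succ0$ the worst-case cost of localization has order $\mathbb E|y(t)|^2/t$.

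Our bounds are asymptotic and are not uniform near a jump. Theorem 4(b) is a worst-case statement, and particular networks may calibrate themselves faster from a growing target. Characterizing those networks remains open, as does tracking with singular process noise.

## Appendix A: Proofs of Lemmas 1 and 2

As in [1], write $L=\mathsf D-\mathsf A$, where $\mathsf D$ is the block-diagonal part. The error of (2) obeys a linear recursion with matrix $\mathsf D^{-1}\mathsf A$ and input linear in $\bar\epsilon(t)$. With $u_1=0$,
$$
u^T(\mathsf D\pm\mathsf A)u=\sum_{\text{edges }\{i,j\}}|u_i\pm u_j|^2_{\mathcal E_{ij}^{-1}}.
$$
Both forms are positive definite by connectivity, so the eigenvalues of $\mathsf D^{-1}\mathsf A$ lie in $(-1,1)$. Hence, for some $\lambda<1$,
$$
\|\tilde x(t)-x\|_p\le C\lambda^t+C\sum_{\tau=1}^t\lambda^{t-\tau}\tau^{-1/2}=O(t^{-1/2}).
$$
Markov's inequality completes Lemma 1.

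Under (3), $k_t\to\infty$, and on $\mathcal G_t$ the error is at most $r_t^{1/2}+|f_{k_t}(x_i)-f(x_i)|$. Under (4), the point $x_i$ has positive distance from each $Z_k$ with $k<k(x_i)$. Once $2r_t$ is below these distances, $\hat k=k(x_i)$ on $\mathcal G_t$. The active branch is Lipschitz near $x_i$, which proves Lemma 2. ∎

## Appendix B: Proof of Theorem 1

First use the localizer $\tilde x_2(t)=\bar s_{12}(t)$. If $T_t$ fails to be mean-square consistent somewhere, we are done. Otherwise there are times $t_1<t_2<\cdots$ such that, under $(x_2,y)=(k,\exp(k^2))$,
$$
\mathbb P\big(T_{t_k}\ge\tfrac12\exp(k^2)\big)\ge\tfrac12 .
$$
Draw an independent integer $\mathsf K\ge1$ with $\mathbb P(\mathsf K=k)=2^{-k}$, and use the localizer
$$
\tilde x_2(t)=\bar s_{12}(t)+\mathsf K\,\mathbf 1\{t\le t_{\mathsf K}\}.
$$
The added term is eventually zero and is dominated by $\mathsf K$, so this localizer converges almost surely and in every $L^p$.

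Take $(x_2,y)=(0,1)$. Given $\mathsf K=k$, the inputs of $T_{t_k}$ have the same law as in the first experiment. In both, the $z_2(\tau)$ are $\mathcal N(1,1)$ and the location estimates are $k+\bar\epsilon_{12}(\tau)$. Therefore
$$
\mathbb E|T_{t_k}-1|^2\ge2^{-k-1}\big(\tfrac12\exp(k^2)-1\big)^2\to\infty.\qquad∎
$$

## Appendix C: Proof of Theorem 2

The following lemma requires no independence.

**Lemma 3.** *Let $0\preceq\mathcal L\preceq I$ be fixed. Suppose random vectors $e_t\in L^p$, $e_t'$, $\xi_t$ and random symmetric matrices $A_t$ satisfy, for large $t$,*
$$
e'_{t+1}=(I-\mathcal L-\alpha_tA_t)e_t+\alpha_t\xi_t,\qquad |e_{t+1}|\le|e'_{t+1}|.\tag{8}
$$
*Suppose also that, for large $t$, we have $0\preceq A_t\preceq CI$ and $A_t+\mathcal L\succeq cI$ on an event $\mathcal H_t$, where $c>0$. Put*
$$
b_t=\big\|\,|\xi_t|+(c+|A_t|)\,|e_t|\,\mathbf 1_{\mathcal H_t^c}\big\|_p .
$$
*Then $\limsup t^\gamma\|e'_t\|_p\le(4/c)\limsup t^\gamma b_t$ for every $\gamma\ge0$.*

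*Proof.* On $\mathcal H_t$ we have $c\alpha_tI\preceq\mathcal L+\alpha_tA_t\preceq(1+C\alpha_t)I$. For large $t$, the matrix in (8) therefore has operator norm at most $1-c\alpha_t$ there. Elsewhere its norm is at most $1+\alpha_t|A_t|$. Thus
$$
\|e'_{t+1}\|_p\le(1-c\alpha_t)\|e_t\|_p+\alpha_tb_t.
$$
We may assume $\limsup t^\gamma b_t<\infty$. Since $1/t=o(\alpha_t)$, the numbers $a_t=t^\gamma\|e_t'\|_p$ are eventually finite and satisfy $a_{t+1}\le(1-c\alpha_t/2)a_t+2\alpha_tt^\gamma b_t$. The claim follows from $\sum\alpha_t=\infty$. ∎

*Parts (a)–(c).* Let $e_t$ stack the errors $\tilde y_i(t)-y$, and let $e'_t$ stack them before projection. Put $\mathcal L=(I-[\kappa_{ij}])\otimes I$. The conditions on the weights give $0\preceq\mathcal L\preceq I$, and $\ker\mathcal L$ consists of the vectors with equal blocks. Once $R_t\ge|y|$, projection does not increase the error, so (8) holds with
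$$
A_t=\operatorname{diag}(\hat H_{i,t}^T\hat H_{i,t}),\qquad \xi_{t,i}=\hat H_{i,t}^T\big(\bar v_i+(H_i-\hat H_{i,t})y\big).
$$
Observability gives $\operatorname{diag}(H_i^TH_i)+\mathcal L\succ0$. On $\mathcal G_t$ we have $\hat H_{i,t}\to H_i$ uniformly. In (a) and (c) this follows from Lemma 2. In (b) it follows from continuity, with a tolerance that enters only the analysis. So Lemma 3 applies with $\mathcal H_t=\mathcal G_t$.

Outside $\mathcal G_t$, the variable defining $b_t$ is at most $CR_t^3(1+|\bar v|)$. By Cauchy–Schwarz,
$$
b_t\le C\Big(t^{-1/2}+\sum_i\big\|(\hat H_{i,t}-H_i)\mathbf 1_{\mathcal G_t}\big\|_p+R_t^3\,\mathbb P(\mathcal G_t^c)^{1/(2p)}\Big).
$$
This tends to zero in (a) and (b). In (c) it is $O(t^{-1/2})$ by Lemmas 1 and 2. Take $\gamma=0$ and $\gamma=\frac12$, respectively.

*Part (d).* Write $\mathbf H(x)=BS(x)$, with $B$ fixed and $S(x)$ invertible. Fix a vector $a$ and take $y=S(x)^{-1}a$. The target measurements then have mean $Ba$, so the density of the data is continuous in $x$. By Scheffé's lemma, $x\mapsto\tan\mathbb E_x\arctan T_t$, taken coordinatewise, is continuous. By consistency it converges to $S(x)^{-1}a$.

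Hence $S^{-1}$ is a pointwise limit of continuous matrices $N_t$, and
$$
\mathbf H=\lim_tB(N_t^TN_t+t^{-1}I)^{-1}N_t^T
$$
is of Baire class one. Fixing all locations but one gives the claim. ∎

## Appendix D: Proof of Theorem 3

*Step 1: the rate.* Let $\mathcal H_t=\mathcal G_t\cap\{\max_i|\tilde y_i(t)-y|\le r_t\}$. By Lemma 1 and Theorem 2(c), $\mathbb P(\mathcal H_t^c)=O(t^{-q})$ for all $q$.

Let $e_t$ stack the errors $\hat\theta_i(t)-\theta_i$, and let $e'_t$ stack them before projection. Extend $\mathcal L$ and $L$ by zeros, so that they act on the target and location coordinates, respectively. Then (6) has the form (8), with
$$
\begin{aligned}
A_t&=L+\operatorname{diag}(\hat D_i^T\hat Q_i\hat D_i),\\
\xi_{t,i}&=\hat D_i^T\hat Q_i\big(m_i-g_i(\theta_i)+\rho_i\big)-\Big(\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\bar\epsilon_{ij},\,0\Big),\\
\rho_i&=g_i(\theta_i)-\hat g_i+\hat D_i(\tilde\theta_i-\theta_i).
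\end{aligned}
$$
By the truncations, every moment of $A_t$, $e_t$, and $\xi_t$ grows at most polynomially. All contributions from $\mathcal H_t^c$ are therefore smaller than any power of $1/t$.

On $\mathcal H_t$, for large $t$, the selected branches are the active ones and nothing is reset to zero. Also $\hat D_i$ is bounded, its target columns tend to $(H_i;0)$, and $\hat Q_i\to Q_i$, all uniformly. Hence $A_t+\mathcal L$ is within $o(1)$ of the compact family
$$
L+\mathcal L+\operatorname{diag}(E_i^TQ_iE_i),\qquad |E_i|\le C,\quad E_i\text{ has target columns }(H_i;0).
$$
Every member is positive definite. Indeed, a null vector has zero location part because of $L$ and equal target blocks because of $\mathcal L$, so it vanishes by observability. Lemma 3 therefore applies.

On $\mathcal H_t$ we have $|\rho_i|\le C|\tilde\theta_i-\theta_i|$. Moreover,
$$
m_i-g_i(\theta_i)=\big(\bar v_i,\ \operatorname{vec}(\overline{v_iv_i^T}-V_i-\bar v_i\bar v_i^T)\big).\tag{9}
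$$
Thus $b_t=O(t^{-1/2})$, and $\|e_t\|_p\le\|e_t'\|_p=O(t^{-1/2})$ for every $p$.

*Step 2: the constant.* Let $x$ be regular. On $\mathcal H_t$, the points used in the differences lie within $3r_t$ of $\theta_i$. Differentiability at $\theta_i$ then gives $\hat D_i\to D_i$ and $|\rho_i|\le o(1)|\tilde\theta_i-\theta_i|$, uniformly. Define $A=L+\operatorname{diag}(D_i^TQ_iD_i)$ and the centered i.i.d. vectors $\zeta(\tau)$ with blocks
$$
\zeta_i=D_i^TQ_i\big(v_i,\operatorname{vec}(v_iv_i^T-V_i)\big)-\Big(\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\epsilon_{ij},\,0\Big).
$$
By Step 1 and (9), both $(A-A_t)e_t$ and $\xi_t-\bar\zeta_t$ are $o(t^{-1/2})$ in $L^2$.

Put $P_t=(A+\mathcal L/\alpha_t)^{-1}\preceq(A+\mathcal L)^{-1}$ and $\chi_t=e_t-P_t\bar\zeta_t$. Then $\chi_{t+1}=(I-\mathcal L-\alpha_tA)\chi_t+\alpha_t\xi'_t$, where
$$
\xi_t'=(A-A_t)e_t+(\xi_t-\bar\zeta_t)+\frac{e_{t+1}-e'_{t+1}}{\alpha_t}+\frac{P_t\bar\zeta_t-P_{t+1}\bar\zeta_{t+1}}{\alpha_t}.
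$$
For large $t$, projection acts only if $|e'_{t+1}|>1$. Hence $|e_{t+1}-e'_{t+1}|\le|e'_{t+1}|^2$, which is $O(1/t)$ in $L^2$. Also $\|\bar\zeta_{t+1}-\bar\zeta_t\|_2=O(1/t)$ and
$$
P_t-P_{t+1}=(\alpha_{t+1}^{-1}-\alpha_t^{-1})P_t\mathcal LP_{t+1}=O(t^{-3/4}).
$$
The last two terms of $\xi'_t$ are thus $O(t^{-3/4})$ in $L^2$. Lemma 3, applied with the sure event, gives $\|\chi_t\|_2=o(t^{-1/2})$.

Let $U$ stack the $U_i$. Its range is $\ker\mathcal L$, and $J=U^TAU=U^T(A+\mathcal L)U\succ0$. For fixed $b$, the bounded vectors $u_t=P_tb$ satisfy
$$
\mathcal Lu_t=\alpha_t(b-Au_t)\to0,\qquad U^TAu_t=U^Tb.
$$
Their only possible limit point is $UJ^{-1}U^Tb$, so $P_t\to UJ^{-1}U^T$. Finally, $U^T\zeta$ is the Gaussian score of one round, with covariance $J$. Hence $t\,\mathbb E[e_te_t^T]\to UJ^{-1}U^T$, proving (a).

*Step 3: the lower bound.* We use the van Trees inequality [14] in the following form. Take a nonsingular Gaussian model that is Lipschitz in $\theta$, and a compactly supported $C^1$ prior with finite information matrix $J_0$. Then every bounded estimator $T$ based on $t$ rounds has Bayes risk
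$$
\mathbb E|T-y|^2\ge\operatorname{tr}\big[(t\,\mathbb EJ(\theta)+J_0)^{-1}\big]_{yy}.\tag{10}
$$
Lipschitz dependence suffices. The score $\mathsf s$ of the joint density has second moment $t\,\mathbb EJ+J_0$, integration by parts gives $\mathbb E[(T-y)\mathsf s^T]=[0\ \ I]$, and Cauchy–Schwarz yields (10).

Suppose (b) fails. By countability, there are $b$, $t_0$, and a set $\Theta$ of positive measure with fixed active branches on which
$$
t\,\mathbb E_\theta|T_t-y|^2\le b<\operatorname{tr}[J(\theta)^{-1}]_{yy}\qquad(t\ge t_0).
$$
Work in the model defined by these branches. It agrees with the true model on $\Theta$, and it is Lipschitz and nonsingular near each point of $\Theta$. Choose $\theta_0=(x_0,y_0)\in\Theta$ that is a density point of $\Theta$ and a Lebesgue point of this model's information $J$.

Use the prior $\theta=\theta_0+\ell h/\sqrt t$, where $h$ has density proportional to $(1-|h|^2)_+^2$ and information matrix $J_h$. Project $T_t$ onto the ball of radius $\ell/\sqrt t$ about $y_0$, which does not increase the loss. The Bayes risk, multiplied by $t$, is then at most $b+4\ell^2\mathbb P(\theta\notin\Theta)$, which tends to $b$. By (10),
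$$
b\ge\operatorname{tr}\big[(J(\theta_0)+J_h/\ell^2)^{-1}\big]_{yy}.
$$
Letting $\ell\to\infty$ gives a contradiction. ∎

## Appendix E: Proof of Theorem 4

Put $\hat M_{i,t}=\hat H_{i,t}^T\hat V_{i,t}^{-1}\hat H_{i,t}$ and $e_i(t)=\Omega_{i,t}^{-1}\omega_{i,t}-y(t)$. A superscript $o$ refers to the filter with true models. We have $0\prec\Omega_{i,t}\preceq W^{-1}+\hat M_{i,t}$, and
$$
\Omega_{i,t}e_i(t)=\sum_j\kappa_{ij}\psi(\Omega_{j,t-1})\big(Fe_j(t-1)-\eta(t)\big)+\hat H_{i,t}^T\hat V_{i,t}^{-1}\big(v_i(t)+(H_i-\hat H_{i,t})y(t)\big).\tag{11}
$$

*Step 1: a lower bound on the information.* Let $N=n+2d_y$. We claim that there are $c,\varepsilon>0$ with the following property. If $t\ge N$ and $|\hat M_{j,\tau}-M_j|\le\varepsilon$ for all $j$ and $t-N<\tau\le t$, then $\Omega_{i,t}\succeq cI$ for all $i$.

Otherwise there is a sequence of instances, with $i$ fixed and $\varepsilon\to0$, and unit vectors $u\to u_*$ such that $|u|_{\Omega_{i,t}}\to0$. Fix $j$, and choose a walk $i=i_0,\dots,i_N$ that reaches $j$ within $n$ steps and stays there. The identity
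$$
|u|^2_{\psi(\Omega)}=\min_w\big(|w|_\Omega^2+|u-Fw|^2_{W^{-1}}\big)
$$
gives vectors $w_0=u,w_1,\dots,w_N$ such that, for $k<N$,
$$
|w_k|^2_{\Omega_{i_k,t-k}}\ge|w_k|^2_{\hat M_{i_k,t-k}}+\kappa_{i_ki_{k+1}}\Big(|w_k-Fw_{k+1}|^2_{W^{-1}}+|w_{k+1}|^2_{\Omega_{i_{k+1},t-k-1}}\Big).
$$
By induction, all these terms tend to zero.

Let $F_0$ be the restriction of $F$ to the range of $F^{d_y}$, on which it is invertible. For $k\le N-d_y$ we have $w_k=F^{d_y}w_{k+d_y}+o(1)$, so $w_k$ approaches this range. Induction then gives $w_k\to F_0^{-k}u_*$, a limit that does not depend on $j$. Consequently $H_jF_0^{-k}u_*=0$ for all $j$ and $n\le k<n+d_y$. Observability forces $u_*=0$, a contradiction.

*Step 2: contraction.* Write $P=F\Omega^{-1}F^T$. If $P\preceq\beta(P+W)$ with $0<\beta\le1$, then
$$
F^T\psi(\Omega)F\preceq\beta\Omega,\qquad \psi(\lambda\Omega)\preceq\lambda^\beta\psi(\Omega)\quad(\lambda\ge1).\tag{12}
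$$
The first inequality holds because $(P+W)^{-1/2}F\Omega^{-1/2}$ has operator norm at most $\sqrt\beta$. The second follows from
$$
P/\lambda+W\succeq(1-\beta+\beta/\lambda)(P+W)\succeq\lambda^{-\beta}(P+W).
$$
We may always take $\beta=1$, and one fixed $\beta<1$ works for all $\Omega\succeq cI$.

We also use a consequence of Cauchy–Schwarz. If $\Omega e=\sum_lE_l^TK_la_l$, with $K_l\succeq0$ and $\Omega\succeq\sum_lE_l^TK_lE_l$, then $|e|_\Omega^2\le\sum_l|a_l|^2_{K_l}$. Put $\nu_t(e)=\max_i|e_i|_{\Omega_{i,t}}$. With this fact, (11) and (12) give
$$
\nu_t(e(t))\le\sqrt\beta\,\nu_{t-1}(e(t-1))+|\eta(t)|_{W^{-1}}+\max_i\big|v_i(t)+(H_i-\hat H_{i,t})y(t)\big|_{\hat V_{i,t}^{-1}}.\tag{13}
$$
For the true models, Step 1 allows $\beta<1$ for all $t>N$. Hence $\|e^o(t)\|_p=O(1)$, the first assertion of (a).

For the estimated models, take $\beta=1$. The truncations, and $\|y(\tau)\|_p\le C\sigma_t$ for $\tau\le t$, give $\|\nu_t(e(t))\|_p=O(t^3\sigma_t)$. The regularization in (7) gives $|\hat y_i(t)-y(t)|\le\sqrt t\,\nu_t(e(t))+|y(t)|$. Therefore
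$$
\|\hat y_i(t)-y(t)\|_p=O(t^4\sigma_t).\tag{14}
$$

*Step 3: comparison of the filters.* Fix a large $t$. Let $s=\lceil t/2\rceil$ and $\mathcal B=\bigcap_{s-N<\tau\le t}\mathcal G_\tau$. By Lemma 1, (14), and Cauchy–Schwarz, $\mathcal B^c$ contributes $o(\sigma_t/\sqrt t)$ to the norm in (a).

On $\mathcal B$, both filters have information matrices between $cI$ and $CI$ for $s\le\tau\le t$, so (12) holds with $\beta<1$. Put $\varepsilon_\tau=|\tilde x(\tau)-x|$. Let $\Delta_\tau$ be the least $\Delta\ge0$ such that
$$
\exp(-\Delta)\,\Omega^o_{i,\tau}\preceq\Omega_{i,\tau}\preceq\exp(\Delta)\,\Omega^o_{i,\tau}\quad\text{for all }i.
$$
Then $\Delta_\tau\le C$ and $|\Omega_{i,\tau}-\Omega_{i,\tau}^o|\le C\Delta_\tau$. For $s<\tau\le t$, monotonicity of $\psi$, (12), and Lemma 2 give
$$
\Omega_{i,\tau}\preceq\exp(\beta\Delta_{\tau-1})\,\Omega^o_{i,\tau}+C\varepsilon_\tau I,
$$
and likewise with the filters exchanged. So $\Delta_\tau\le\beta\Delta_{\tau-1}+C\varepsilon_\tau$, and
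$$
\|\Delta_\tau\mathbf 1_{\mathcal B}\|_p\le C(\beta^{\tau-s}+t^{-1/2}).
$$

Let $\chi=e-e^o$. Solve (11) for the error of each filter and subtract. Since inversion and $\psi$ are Lipschitz on $\{cI\preceq\Omega\preceq CI\}$,
$$
\chi_i(\tau)=\Omega_{i,\tau}^{-1}\sum_j\kappa_{ij}\psi(\Omega_{j,\tau-1})F\chi_j(\tau-1)+\varrho_i(\tau),
$$
where
$$
|\varrho_i(\tau)|\le C(\Delta_{\tau-1}+\varepsilon_\tau)\big(|e^o(\tau-1)|+|\eta(\tau)|+|v(\tau)|\big)+C\varepsilon_\tau|y(\tau)|.
$$
The homogeneous part contracts as in (13). By Cauchy–Schwarz, $a_\tau=\|\nu_\tau(\chi(\tau))\mathbf 1_{\mathcal B}\|_p$ satisfies
$$
a_\tau\le\sqrt\beta\,a_{\tau-1}+C\big(\beta^{\tau-s}+\sigma_t/\sqrt t\big),\qquad a_s=O(t^3\sigma_t).
$$
Hence $a_t=O(\sigma_t/\sqrt t)$. On $\mathcal B$, regularization changes the output by at most $Ct^{-1}|y(t)+e_i(t)|$, which is $O(\sigma_t/t)$ in $L^p$. This proves (a).

*Step 4: the lower bound.* Write $y_x^*$ for the Kalman estimate at time $t$ computed with configuration $x$. By orthogonality, the excess error in (b) is $\mathcal R_t(x)=\mathbb E_x|T_t-y_x^*|^2$.

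The estimate $y_x^*$ is a fixed linear function of the variables $\exp(-x_i)z_i(\tau)$, for $i\ge2$ and $\tau\le t$. Two facts follow. First, $y^*_{x+h\mathbf 1}=\exp(-h)y_x^*$ as functions of the data. Second, under $\mathbb P_x$, the vector $y_x^*$ is centered Gaussian with a law independent of $x$.

Its second moment $\mu_t$ is at least $c\sigma_t^2$ for large $t$. If $\sigma_t\to\infty$, this holds because (a) gives $\mu_t=\mathbb E|y(t)|^2-O(1)$. Otherwise the covariances $\Sigma_t\succeq W$ of $y(t)$ are bounded. With $B\ne0$ the stack of the $B_i$, conditioning on $z(t)$ alone gives
$$
\mu_t\ge\operatorname{tr}\big(\Sigma_tB^T(B\Sigma_tB^T+I)^{-1}B\Sigma_t\big)\ge c.
$$
Since $\mathbb E_x|y_x^*|^4\le3\mu_t^2$, the Paley–Zygmund inequality gives $\mathbb P_x(|y_x^*|^2\ge\mu_t/2)\ge1/12$.

Replacing $x$ by $x+h\mathbf 1$ rescales a centered Gaussian vector of dimension $O(t)$ by $\exp(h)$. It also shifts the anchor's relative measurements by $h$. For $|h|\le1$, the Kullback–Leibler divergence is therefore at most $Cth^2$, uniformly in $x$. Take $h_t=a/\sqrt t$ with $a>0$ small. By Pinsker's inequality, the total variation distance is then at most $1/24$. For all $x$ and all large $t$,
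$$
\begin{aligned}
\mathcal R_t(x)+\mathcal R_t(x+h_t\mathbf 1)
&\ge\tfrac12\big(1-\exp(-h_t)\big)^2\int|y_x^*|^2\min(d\mathbb P_x,d\mathbb P_{x+h_t\mathbf 1})\\
&\ge\big(1-\exp(-h_t)\big)^2\frac{\mu_t}{96}\ \ge\ 2c_0\frac{\sigma_t^2}{t},
\end{aligned}\tag{15}
$$
where $c_0>0$ does not depend on the estimator.

If (b) failed, then for some $t_0$ the set
$$
X=\{x:\mathcal R_t(x)<c_0\sigma_t^2/t\ \text{ for all }t\ge t_0\}
$$
would have positive measure. By Steinhaus' theorem, $X-X$ contains a neighborhood of zero. For large $t$, the set $X$ would then contain both some $x$ and $x+h_t\mathbf 1$, contradicting (15). ∎
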